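# GMRES convergence analysis for convection-diffusion problems with variable wind: Ernst's conjecture under small random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst conjectured that the initial period of slow GMRES convergence for a discretized convection-dominated problem lasts as long as the flow needs to carry the boundary data along the longest streamline. We study this conjecture for smooth winds whose streamlines all leave the unit square. We use dissipative nine-point discretizations, such as bilinear SUPG, on $N\times N$ grids, and let $N\to\infty$ at fixed mesh Peclet number. Let $T$ be the longest transit time of the boundary data, and let $\kappa$ be the normal derivative at the origin of the Green function of the range of the symbol. For every $t>T/\kappa$, we prove that the residual is exponentially small after $tN$ steps.

For the converse, suppose that $T$ is approached by streamlines carrying nonzero smooth inflow data, and perturb the matrix entries by independent Gaussian variables of size $N^{-\alpha}$, with any fixed $\alpha>6$. For every $t<T/\kappa$, the relative residual after $tN$ steps is then at least of order $N^{-1/2}$, with probability tending to one. In this sense the conjecture holds, with the exact duration $(T/\kappa+o(1))N$. The perturbation cannot be omitted: for some shear flows the unperturbed iteration is faster by an arbitrarily large factor.

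**Key words.** convection-diffusion problem, SUPG discretization, GMRES, stagnation, nonnormality, potential theory, random perturbations

**AMS subject classifications.** 65F10, 65N22, 65N30, 31A15, 60B20

## 1. Introduction

Applied to a system $Au=b$ with zero initial guess, GMRES [14] produces residuals satisfying
$$\|r_n\|=\min\{\|p(A)b\|:\ \deg p\le n,\ p(0)=1\}.$$
For discretized convection-dominated problems these norms typically decrease very slowly at first and then drop. The length of the slow phase largely determines the cost of the computation. Ernst [7] conjectured that it is governed by the time in which boundary information crosses the domain along the longest streamline.

Liesen and Strakoš [10] analyzed the streamline upwind Petrov–Galerkin (SUPG) discretization with a constant wind parallel to an axis. A sine transform reduces this problem to tridiagonal Toeplitz blocks, and their lower bounds for these blocks show how the slow phase depends on the boundary conditions. Embree [6] found that computed pseudospectral bounds locate its end in this model problem. The survey [1, section 3.7] describes the underlying mechanism: multiplication by $A$ moves information by one grid layer. We are not aware of a result that determines the duration for general variable winds.

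Counting grid layers cannot give such a result. A nine-point stencil connects all nodes of an $N\times N$ grid within $N$ multiplications, whereas a streamline may be arbitrarily long or slow. The conjecture also leaves open how much physical time one GMRES step represents.

We show that this time is $\kappa h$, where $h$ is the mesh size and $\kappa$ is given by the integral (2.4). The resulting duration is
$$n_*=\frac{T}{\kappa h}\,(1+o(1)).\tag{1.1}$$
Our setting is the unit square, a smooth wind without trapped streamlines, a dissipative nine-point scheme, and a fixed mesh Peclet number. Theorem 2.2 shows that (1.1) is always an upper bound in this setting. Under a nondegeneracy condition on the inflow data, it is also a lower bound, with probability tending to one, after a Gaussian perturbation of size $N^{-\alpha}$, $\alpha>6$. Theorem 4.1 shows that for the unperturbed matrix the lower bound can fail by an arbitrarily large factor.

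The upper bound comes from a polynomial that acts as an explicit time integrator with a nearly maximal stable step. For the lower bound we must exclude all other polynomials, including those that are exponentially large on the range of the symbol. We prove that the perturbation prevents GMRES from using them. It is known that small random perturbations can move eigenvalues of nonnormal matrices toward the boundary of the pseudospectrum [4]. We need a corresponding statement about Arnoldi polynomials, both globally and on small scales near the origin.

Section 2 describes the problem and states the main theorem, which is proved in section 3. Section 4 treats shear flows, and section 5 discusses the scope of the results.

Arithmetic is exact throughout. Norms without subscripts are Euclidean or spectral norms, $\|p\|_K=\max_K|p|$, and $z_-=\max(0,-\operatorname{Re}z)$. The letters $c,C$ denote positive constants independent of $N$, and estimates are asserted for sufficiently large $N$.

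## 2. Specification of the problem

We consider
$$-\nu\Delta u+w\cdot\nabla u=0\ \text{ in }\Omega=(0,1)^2,\qquad u=g\ \text{ on }\partial\Omega.$$
Here $g$ is bounded and not identically zero, and $w$ is smooth on $\overline\Omega$. We extend $w$ to a smooth field with compact support in $\mathbb R^2$ and denote its flow by $X_t$. We take $h=(N+1)^{-1}$ and $\nu=\varepsilon h$ with $\varepsilon>0$ fixed, so that the mesh Peclet number $|w(x)|/(2\varepsilon)$ does not depend on $N$.

### 2.1. The discretized operator

Vectors are functions on the $N^2$ interior nodes, extended by zero. The matrix and the right-hand side have the form
$$(Av)(x)=\sum_{j\in\{-1,0,1\}^2}a_j^h(x)v(x+hj),\qquad b(x)=-\sum_{x+hj\in\partial\Omega}a_j^h(x)g(x+hj),\tag{2.1}$$
with real coefficients. Let $\|Dv\|^2$ be the sum of $|v(x)-v(y)|^2$ over all horizontal and vertical grid edges $\{x,y\}$. We make two assumptions on the scheme.

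**(A1) Consistency.** Uniformly in $x$, we have $a_j^h(x)=a_j(x)+O(h)$, where the $a_j$ are Lipschitz on $\overline\Omega$. Moreover,
$$\sum_ja_j^h(x)=0,\qquad \sum_j j\,a_j(x)=w(x).$$

**(A2) Dissipativity.** There are $c_0,C_0>0$ such that
$$\operatorname{Re}v^*Av\ge c_0\|Dv\|^2-C_0h\|v\|^2,$$
and the symbol $a(x,\xi)=\sum_ja_j(x)e^{ij\cdot\xi}$ satisfies $\operatorname{Re}a(x,\xi)\ge c_0|\xi|^2$ for $\xi\in[-\pi,\pi]^2$.

The main example is the bilinear SUPG system, divided by $h$, for a nonvanishing wind and a Lipschitz tuning parameter $\delta(x)\ge0$. Its bilinear form is
$$\langle\mathcal D\nabla u,\nabla v\rangle+h^{-1}\langle w\cdot\nabla u,v\rangle,\qquad \mathcal D=\varepsilon I+\delta ww^T/|w|.$$
With $k_l=2-2\cos\xi_l$ and $m_l=(2+\cos\xi_l)/3$, its symbol is
$$a=\mathcal D_{11}k_1m_2+\mathcal D_{22}m_1k_2+2\mathcal D_{12}\sin\xi_1\sin\xi_2+i(w_1m_2\sin\xi_1+w_2m_1\sin\xi_2).\tag{2.2}$$
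Freezing the coefficients gives (A1). Assumption (A2) follows from $\mathcal D\succeq\varepsilon I$ and integration by parts in the convection term.

### 2.2. The right-hand side and the transit time

For $x\in\overline\Omega$, let $\tau(x)=\inf\{t\ge0:X_tx\notin\overline\Omega\}$.

**(A3) No trapping.** We have $\tau(x)<\infty$ for all $x\in\overline\Omega$.

In particular, $w$ does not vanish on $\overline\Omega$. The function $\tau$ is upper semicontinuous, hence bounded, and we define
$$T=\max_{x\in\operatorname{supp}g}\tau(x).\tag{2.3}$$
For the lower bound, nearly longest streamlines must actually carry boundary information.

**(A4) Nondegenerate inflow.** We have $T>0$. For every $0<s<T$ there is a boundary point $x_0$, not a corner, such that $w(x_0)$ points strictly inward, $g$ is $C^2$ near $x_0$, $g(x_0)\ne0$, and $X_tx_0\in\Omega$ for $0<t\le s$.

### 2.3. The time step and the main result

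Let $\Sigma$ be the range of $a$ together with the bounded components of its complement. We call this compact connected set the *filled range*. It is symmetric about the real axis, contains $0$, and otherwise lies in $\operatorname{Re}z>0$.

Let $G$ be the Green function of its complement with pole at infinity, extended by zero on $\Sigma$. For $\gamma>0$, the set $U_\gamma=\{G\le\gamma\}$ is bounded by an analytic Jordan curve. Define
$$\kappa=\frac1\pi\int_{-\infty}^{\infty}\frac{G(iy)}{y^2}\,dy.\tag{2.4}$$

**Lemma 2.1.** *Assume* (A1)–(A3). *Then $\Sigma$ contains a disc $\{|z-\rho_0|\le\rho_0\}$, and $0<\kappa<\infty$. Moreover,*
$$\liminf_{z\to0,\ \operatorname{Re}z<0}G(z)/z_-\ge\kappa,\tag{2.5}$$
*and for every $\eta>0$ there is $C_\eta$ such that*
$$G(z)\le(\kappa+\eta)z_-+C_\eta|z|^2\qquad(z\in\mathbb C).\tag{2.6}$$
*In particular, $\kappa=\lim_{\rho\downarrow0}G(-\rho)/\rho$.*

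*Proof.* Fix $x$. For real $y$ we have $a(x,yw/|w|^2)=iy+O(y^2)$. Take a small half disc in the $\xi$-plane, centered at $0$, with diameter parallel to $w(x)$. The image of its arc lies in $\operatorname{Re}z\ge c$. The image of its diameter satisfies $\operatorname{Re}z\le C|z|^2$ and meets the real axis only at $0$, transversally. For small $\rho_0$, the image of the whole boundary therefore avoids $\{|z-\rho_0|<\rho_0\}$ and winds once around it. This proves the first claim.

Comparison with this disc gives $G(z)\le\frac12\log(1+|z|^2/\rho_0^2)$ for $\operatorname{Re}z\ge0$. Hence $\kappa<\infty$. Since $G(iy)>0$ for $y\ne0$, also $\kappa>0$. In the left half plane $G$ is harmonic with logarithmic growth, so
$$G(z)=\frac{z_-}{\pi}\int\frac{G(iy)}{|z-iy|^2}\,dy.$$
Fatou's lemma gives (2.5). For $L>1$, the range $|y|\le L|z|$ contributes at most $CL^2|z|^2$, and the rest contributes at most $(1-1/L)^{-2}\kappa z_-$. This gives (2.6). ∎

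**Theorem 2.2.** *Assume* (A1)–(A3). *Let $r_n$ be the GMRES residual for $(A+E)u=b$ with zero initial guess, where $n=\lfloor tN\rfloor$ and $t>0$ is fixed.*

(i) *If $t>T/\kappa$, then for every $E$ with $\|E\|\le h$, including $E=0$,*
$$\|r_n\|\le C\left(e^{-cN}+N^2\|E\|\right)\|b\|.$$

(ii) *Assume also* (A4). *Let $E=N^{-\alpha}Z$, where $\alpha>6$ is fixed and $Z$ has independent real standard normal entries. If $t<T/\kappa$, then with probability tending to one,*
$$\|r_n\|\ge cN^{-1/2}\|b\|.$$

The matrix $Z$ has order $N^2$, so $\|Z\|\le3N$ with probability tending to one. We obtain the following form of (1.1).

**Corollary 2.3.** *Assume* (A1)–(A4), *let $E$ be as in* (ii), *and fix $1/2<\alpha'<\alpha-3$. If $n_*$ is the first index with $\|r_n\|\le N^{-\alpha'}\|b\|$, then $n_*/N\to T/\kappa$ in probability.*

The level $N^{-1/2}$ is natural for boundary data. Already for $\operatorname{tridiag}(-1,1,0)$ of order $N$ and $b=e_1$, one has $\|r_n\|=(n+1)^{-1/2}$ for $n<N$.

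The perturbation in (ii) also has an algorithmic meaning. The products of $Z$ with the successive Arnoldi vectors are independent standard normal vectors. Thus (ii) equally describes the computed residuals of GMRES for $A$ when every matrix-vector product has an independent Gaussian error of size $N^{-\alpha}$ per entry.

## 3. GMRES convergence analysis

We assume (A1)–(A3) throughout this section. We use the following standard facts about a compact set $K$ of positive logarithmic capacity with Green function $G_K$; see [13].

- A polynomial of degree at most $m$ satisfies the Bernstein–Walsh inequality $|q(z)|\le e^{mG_K(z)}\|q\|_K$.
- A monic polynomial of degree $m$ satisfies $\|q\|_K\ge(\operatorname{cap}K)^m$.
- We have $\operatorname{cap}U_\gamma=e^\gamma\operatorname{cap}\Sigma$.

We also use von Neumann's inequality: $\|f(B)\|$ is bounded by the supremum of $|f|$ on the closed unit disc if $\|B\|\le1$, and on the closed right half plane if $B+B^*\succeq0$.

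Put $\lambda_0=C_0+2$ and $\hat A=A+\lambda_0hI$, so that
$$\operatorname{Re}v^*\hat Av\ge c_0\|Dv\|^2+2h\|v\|^2.\tag{3.1}$$

### 3.1. Resolvent bounds and exponential weights

We first show that the edges and corners of the square create no spectrum away from $\Sigma$. The proof uses limit operators [12]. The quarter-plane invertibility behind it goes back to Malyshev [11] and Douglas [5].

**Lemma 3.1.** *Let $B$ be a family of nine-point matrices as in* (2.1) *whose coefficients converge uniformly to continuous functions. On any closed set disjoint from the filled range of the limiting symbol, $\|(zI-B)^{-1}\|\le C$.*

*Proof.* We may assume that the set is compact. The transposed matrices satisfy the same hypothesis with the same range, so by interpolation it suffices to prove the bound in the maximum norm.

Suppose that $\|v_h\|_\infty=1$ and $\|(B-z_hI)v_h\|_\infty\to0$ along a sequence. Recenter at a node where $|v_h|=1$ and pass to a subsequence. We obtain a bounded nonzero solution of
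$$\sum_jc_jv(k+j)=0$$
on the full lattice, a half lattice, or a quadrant, with $v=0$ outside that set. Here $c(\zeta)=\sum_jc_j\zeta^{-j}$ is a frozen symbol minus a number outside its filled range. Hence $c=e^\ell$ on the torus, with $\ell$ smooth.

On the full lattice, convolution with the Fourier coefficients of $e^{-\ell}$ inverts the equation. On a half lattice, split $\ell=\ell_-+\ell_+$ according to the sign of the normal Fourier index. The operator is the product of the two triangular Toeplitz operators with symbols $e^{\ell_-}$ and $e^{\ell_+}$. Both are invertible on bounded sequences, the inverses having symbols $e^{-\ell_\pm}$. In these two cases $v=0$.

For a quadrant, reflect so that $k_1,k_2\ge0$, and put $f(\zeta)=\sum_kv(k)\zeta^k$. The equation says that
$$\zeta_1\zeta_2c(\zeta)f(\zeta)=f_1(\zeta_1)+f_2(\zeta_2),$$
where $f_1,f_2$ are analytic in the unit disc. Take $\rho<1$ close to $1$. By the argument principle, for each $|\zeta_1|=\rho$ the polynomial $\zeta_1\zeta_2c$ has a zero with $|\zeta_2|<\rho$, and the same holds with the variables interchanged.

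Thus the maximum of each $|f_l|$ on the disc of radius $\rho$ is a value taken by the modulus of the other function at an interior point. The maxima are therefore equal, and both functions are constant. Their sum vanishes at a zero of $\zeta_1\zeta_2c$. Hence $f=0$, a contradiction. ∎

Next we use exponential weights, in the manner of Combes and Thomas [3]. For a smooth real function $\phi$ and $\beta>0$, let
$$W=\operatorname{diag}(e^{\beta N\phi(x)}),\qquad A_\beta=WAW^{-1}.$$

**Lemma 3.2.** *Fix $\gamma,\eta>0$. The following bounds hold uniformly for entire functions $F$.*

(a) *Suppose that $w\cdot\nabla\phi\le\vartheta$ on $\overline\Omega$, where $\vartheta=\pm1$. For every sufficiently small fixed $\beta$,*
$$\|F(A_\beta)\|\le C\max\{|F(z)|:z\in U_\gamma,\ \operatorname{Re}z\ge-(\vartheta+\eta)\beta\}.$$
*The same holds with $\hat A$ in place of $A$.*

(b) *If $\|E\|\le h$, then*
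$$\|F(\hat A+E)-F(\hat A)\|\le CN^2\|E\|\max\{|F(z)|:z\in U_\gamma,\ \operatorname{Re}z\ge0\}.$$

*Proof.* The coefficients of $A_\beta$ are
$$a_j^h(x)-\beta a_j(x)\,j\cdot\nabla\phi(x)+O(\beta^2+h).$$
In the middle term, replacing $v(x+hj)$ by $v(x)$ causes an error of norm at most $C\beta\|Dv\|$. For $\|v\|=1$, assumptions (A1) and (A2) therefore give
$$\operatorname{Re}v^*A_\beta v\ge c_0\|Dv\|^2-C\beta\|Dv\|-\vartheta\beta-C(\beta^2+h)\ge-(\vartheta+\eta/2)\beta.$$
Also $\|A_\beta-A\|\le C\beta$. Lemma 3.1 and a Neumann series bound the resolvent of $A_\beta$ outside the interior of $U_\gamma$. Cauchy's formula on the boundary of the set in (a) proves the claim. A shift of size $O(h)$ does not affect this argument.

By Lemma 3.1 and (3.1), the boundary of the set in (b) encloses the spectra of $\hat A$ and $\hat A+E$, and both resolvents are $O(N)$ on it. Apply Cauchy's formula and the resolvent identity, as in [15]. ∎

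### 3.2. The end of the initial phase

The next lemma constructs the stability polynomial of an explicit integrator that advances time by almost $\kappa h$ per matrix-vector product. When $\Sigma$ is a disc, repeated Euler steps are optimal [8]. For numerical optimization of such polynomials on other sets, see [9].

**Lemma 3.3.** *For $0<\kappa'<\kappa$ there are a polynomial $R$ of some degree $m$, with $R(0)=1$, and constants $\gamma,\beta_0,C>0$ such that, for $z\in U_\gamma$,*
$$|R(z)|\le\begin{cases}\exp(-m\kappa'\min(\operatorname{Re}z,\beta_0)),&\operatorname{Re}z\ge0,\\ \exp(Cz_-),&\operatorname{Re}z\le0.\end{cases}$$

*Proof.* Take $\kappa'<\kappa''<\kappa$ and set $\ell(z)=\operatorname{Re}(-\kappa''z+z^2)$. For small $\rho$ and $0<|z|\le\rho$, we have $\ell(z)<0$ if $\operatorname{Re}z\ge0$. If $\operatorname{Re}z<0$, then $\ell(z)\le(\kappa''+\rho)z_-<G(z)$ by (2.5). Choose $\eta>0$ with $\ell<G-\eta$ on $|z|=\rho$, and define
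$$V=\max(\ell,G-\eta)\ \text{ for }|z|\le\rho,\qquad V=G-\eta\ \text{ for }|z|>\rho.$$
This function is continuous, subharmonic, equal to $\ell$ near $0$, and negative on $\Sigma\setminus\{0\}$. Near infinity it is harmonic and equals $\log|z|+O(1)$. The Riesz representation gives
$$V(z)=\int\log|1-z/y|\,d\mu(y),$$
where $\mu$ is a probability measure, symmetric under conjugation, whose compact support omits $0$.

Approximate $\mu$ weakly by normalized counting measures of conjugation-symmetric lists $y_1,\dots,y_m$ in its support. Put $R_m(z)=\prod_l(1-z/y_l)$. On a small disc $|z|\le\rho_1$, with $4\rho_1<\kappa''-\kappa'$, we have uniformly
$$m^{-1}\log R_m(z)=-\kappa_mz+z^2(1+o(1)),$$
where $\kappa_m$ is real and tends to $\kappa''$. For large $m$, the real part is at most $-\kappa_m\operatorname{Re}z+2(\operatorname{Re}z)^2$. This proves the bounds on that disc.

For small $\gamma$, the maximum of $V$ on $U_\gamma\cap\{|z|\ge\rho_1\}$ is negative. By upper semicontinuity of the logarithmic kernel, so is the maximum of $\log|R_m|$ there for large $m$. Fix such an $m$ and take $\beta_0$ small. ∎

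**Lemma 3.4.** *For every $\eta>0$ there is a smooth $\phi\ge0$ such that $w\cdot\nabla\phi\le-1$ on $\overline\Omega$ and $\phi<T+\eta$ near $\operatorname{supp}g$.*

*Proof.* Let $V\ge0$ be smooth with zero set $\overline\Omega$, let $T_1>\max\tau$, and put
$$e_k(t,x)=\exp\Big(-k\int_0^tV(X_rx)\,dr\Big),\qquad \phi_k(x)=\int_0^{T_1}e_k(t,x)\,dt.$$
Differentiation along the flow gives
$$w\cdot\nabla\phi_k=e_k(T_1,\cdot)-1+kV\phi_k.\tag{3.2}$$
The right-hand side tends to $-1$ uniformly on $\overline\Omega$, and $\phi_k$ decreases pointwise to $\tau$ there. By compactness, $\phi_k<T+\eta/2$ on $\operatorname{supp}g$ for large $k$. Multiply such a $\phi_k$ by a constant slightly larger than one. ∎

*Proof of Theorem* 2.2(i). Choose $\kappa'<\kappa$ and $\eta>0$ with $t\kappa'(1-\eta)>T+\eta$. Take $R$ and $\phi$ from the last two lemmas and put $p=R^{\lfloor n/m\rfloor}$. The vector $b$ is supported within distance $2h$ of $\operatorname{supp}g$. For small fixed $\beta\le\beta_0$, Lemma 3.2(a) with $\vartheta=-1$ yields
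$$\|p(A)b\|=\|W^{-1}p(A_\beta)Wb\|\le Ce^{-n\kappa'(1-\eta)\beta+\beta N(T+\eta)}\|b\|\le Ce^{-cN}\|b\|.$$
By Lemma 3.3, $F(z)=p(z-\lambda_0h)$ is bounded independently of $N$ on $U_{\gamma/2}\cap\{\operatorname{Re}z\ge0\}$. Lemma 3.2(b) gives $\|p(A+E)-p(A)\|\le CN^2\|E\|$. The minimal residual property completes the proof. ∎

### 3.3. Transport of the boundary information

We now show that the boundary data reach the far end of a long streamline, even when modulated at moderately high frequency.

**Lemma 3.5.** *Assume* (A4), *and let $0<s_1<T$. There are a disc $O\subset\Omega$ and a smooth $\phi$ such that $w\cdot\nabla\phi\le1$, $\phi\le0$ near $\partial\Omega$, and $\phi=s_1$ on $O$. Moreover,*
$$\|1_O(A+h\lambda I)^{-1}b\|\ge cN\quad\text{if }\operatorname{Re}\lambda=\lambda_0,\ |\lambda|\le3N^{2/5}.$$

*Proof.* Choose $s_1<s_2<s_3<T$, and take $x_0$ from (A4) with $s=s_3$. Repeat the construction in Lemma 3.4 with the reversed flow and $T_1=s_2$. This time let $V\ge0$ be positive on $\partial\Omega$ and vanish near the arc $\{X_tx_0:s_3-s_2\le t\le s_3\}$. Formula (3.2), with $-w$ in place of $w$, gives $w\cdot\nabla\phi_k\le1$. Also $\phi_k=s_2$ near $X_{s_3}x_0$, and $\phi_k\to0$ uniformly on $\partial\Omega$. Take $\phi=\phi_k-(s_2-s_1)$ with $k$ large.

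Let $u=(A+h\lambda I)^{-1}b$. The vector $b$ is supported next to the boundary and $\|b\|\le CN^{1/2}$, so $|u^*b|\le CN^{1/2}\|Du\|$. From (3.1),
$$\|Du\|\le CN^{1/2},\qquad\|u\|\le CN.\tag{3.3}$$

The map $(y,t)\mapsto X_ty$, with $y$ in a short boundary segment around $x_0$, provides coordinates near the streamline up to time $s_3$. In these coordinates choose a smooth cutoff $\chi=\chi_1(y)\chi_2(t)\ge0$ on $\overline\Omega$, equal to one near that part of the streamline, with $\chi_2$ nonincreasing. Then $w\cdot\nabla\chi\le0$.

Define $u_0(X_ty)=g(y)e^{-\lambda t}$ near $\operatorname{supp}\chi$, and extend it by a second fixed cutoff. Its derivatives of order $l\le2$ are $O(|\lambda|^l)$. Near $\operatorname{supp}\chi$ it has boundary values $g$ and solves $w\cdot\nabla u_0+\lambda u_0=0$.

The grid vector $v=u-u_0$ also satisfies the bounds (3.3). By (A1) and Taylor's formula, $(A+h\lambda I)v=O(h^2|\lambda|^2)$ at every node of $\operatorname{supp}\chi$. In addition,
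$$\|A(\chi v)-\chi Av-h(w\cdot\nabla\chi)v\|\le Ch\|Dv\|+Ch^2\|v\|.$$
It follows that
$$(A+h\lambda I)(\chi v)=h(w\cdot\nabla\chi)v+f,\qquad\|f\|\le Ch(|\lambda|^2+N^{1/2}).$$
Take the inner product with $\chi v$. Since $\chi\,w\cdot\nabla\chi\le0$, inequality (3.1) gives $\|\chi v\|\le CN^{4/5}$.

On a sufficiently small fixed disc $O$ around $X_{s_3}x_0$ we have $\chi=1$, $\phi=s_1$, and $|u_0|\ge c$. This disc contains at least $cN^2$ nodes, which proves the claim. ∎

### 3.4. Arnoldi polynomials of randomly perturbed matrices

For orthogonal polynomials, asymptotically minimal leading coefficients imply subexponential growth on a regular support; see Stahl and Totik [16]. We prove a quantitative analogue for nonnormal matrices, in which the perturbation supplies the bound on the leading coefficients. The conditioning argument for Gaussian matrices is standard; compare the analysis of GMRES for Ginibre matrices in [2].

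Fix $L\ge2$. Let $K\subset K'\subset\{|z|\le L\}$ be compact, with $\operatorname{cap}K\ge1/L$ and with $K'$ a closed Jordan region with analytic boundary. Let $n\ge N^{1/3}$ and $\log N\le m\le\sqrt n$ be integers, and suppose that
$$\Delta=\frac{\log N}{m}+\frac mn+\log\frac{\operatorname{cap}K'}{\operatorname{cap}K}\le1.$$
Call a real matrix $B$ of order $N^2$ *admissible* if

- $\|B\|\le L$, and $\|(zI-B)^{-1}\|\le N^L$ outside the interior of $K'$;
- for every polynomial $q$ of degree at most $m$, at least $4nm$ singular values of $q(B)$ are at least $\|q\|_K/2$.

**Lemma 3.6.** *There is $C=C(L)$ with the following property for $N\ge N(L)$. Let $B=B_0+\varrho Z$, where $B_0$ is a fixed real matrix and $\varrho\ge N^{-L}$, and let $v_0$ be a fixed real unit vector. Outside an event of probability at most $1/N$, admissibility of $B$ implies*
$$\|p\|_{K'}\le e^{Cn\sqrt\Delta}\,\|p(B)v_0\|\quad\text{whenever }\deg p\le n.\tag{3.4}$$

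*Proof.* We may assume $4nm\le N^2$. Let $v_k=p_k(B)v_0$ be the Arnoldi vectors and $d_k>0$ the subdiagonal Hessenberg entries. Almost surely there is no breakdown in the steps used below.

*Step 1: the subdiagonal entries.* Fix $k<n$, and let $\Pi$ project orthogonally onto $\{v_0,\dots,v_k\}^\perp$. Then $\Pi Bv_k=d_kv_{k+1}$, and $v_{k+1},v_{k+2},\dots$ are Arnoldi vectors of $\Pi B\Pi$. Hence, with $M_q=q(\Pi B\Pi)\Pi$,
$$d_k\cdots d_{k+m}=\min\{\|M_qBv_k\|:q\text{ real and monic of degree }m\}.\tag{3.5}$$
The rank of $\Pi B\Pi-B$ is at most $2n$, so that of $M_q-q(B)$ is at most $3nm$. Admissibility therefore implies that each $M_q$ with $\deg q\le m$ has $nm$ singular values of size at least $\|q\|_K/2$.

Condition on $Zv_0,\dots,Zv_{k-1}$ and $Z\Pi$. This determines $v_k$ and all $M_q$, while $Zv_k$ remains standard normal. If the preceding singular value property holds, then for a fixed real $q$ with $\|q\|_K=1$,
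$$\mathbb P(\|M_qBv_k\|\le\varrho/4)\le2^{-nm}.$$
Indeed, $nm$ independent normal coordinates of variance $\varrho^2$ must all have modulus at most $\varrho/2$.

If $\|B\|\le L$, the Bernstein–Walsh inequality gives $\|M_qBv_k\|\le e^{Cm}\|q\|_K$. The real polynomials of degree at most $m$ with $\|q\|_K=1$ have a net of mesh $N^{-L}e^{-Cm}/8$ with at most $e^{C'm^2}$ elements. Take a union bound over this net and over $k$. Outside an event of probability at most $ne^{C'm^2}2^{-nm}\le1/N$, admissibility implies
$$\|M_qBv_k\|\ge N^{-L}\|q\|_K/8$$
for all these polynomials and all $k<n$.

By (3.5), each block product is then at least $N^{-L}(\operatorname{cap}K)^m/8$. Multiply consecutive blocks, and use $d_l\le L$ to remove the surplus factors of the last one. We obtain
$$d_0\cdots d_{k-1}\ge(\operatorname{cap}K')^ke^{-Cn\Delta}\qquad(k\le n).\tag{3.6}$$

*Step 2: the polynomials.* Let $\Phi$ map the exterior of $K'$ conformally onto the exterior of the unit disc, with $\Phi(z)\sim z/\operatorname{cap}K'$. Put
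$$Q_k(z)=v_k^T(zI-B)^{-1}v_0=d_0\cdots d_{k-1}z^{-k-1}+\cdots.$$
By (3.6), the analytic function $Q_k\Phi^{k+1}$ has modulus at least $e^{-Cn\Delta}$ at infinity. On $\partial K'$ the function $\log(N^L/|Q_k|)$ is nonnegative. By Jensen's inequality, its mean with respect to $\arg\Phi$ is at most $Cn\Delta$.

The vector $(p_k(z)I-p_k(B))(zI-B)^{-1}v_0$ lies in the span of $v_0,\dots,v_{k-1}$. Consequently,
$$p_k(z)Q_k(z)=v_k^T(zI-B)^{-1}v_k,$$
and $|p_k|\le N^L/|Q_k|$ on $\partial K'$.

Now apply Poisson's inequality to $\log|p_k\Phi^{-k}|$. On $|\Phi|=1+\rho$, with $0<\rho\le1$, the Poisson kernel is at most $3/\rho$. Thus
$$\log\|p_k\|_{K'}\le n\rho+Cn\Delta/\rho.$$
Choose $\rho=\sqrt\Delta$. Expanding $p$ in $p_0,\dots,p_n$ and using Cauchy–Schwarz proves (3.4), since $n\sqrt\Delta\ge\sqrt n$ absorbs the factor $\sqrt{n+1}$. ∎

To verify admissibility we use wave packets, as in the theory of twisted Toeplitz matrices [17].

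**Lemma 3.7.** *Let $N^{-3/5}\le\omega\le1$, $z_0\in\partial\Sigma$, and $\|E\|\le h$. There is a subspace of dimension at least $c\omega N^{6/5}$ on which*
$$\|(\hat A+E-z_0I)v\|\le CN^{-1/20}(\omega+|z_0|)\|v\|.$$

*Proof.* Write $z_0=a(x_0,\xi_0)$ with $\xi_0\in[-\pi,\pi]^2$. Since $z_0$ lies outside the open disc of Lemma 2.1,
$$c_0|\xi_0|^2\le\operatorname{Re}z_0\le|z_0|^2/(2\rho_0).$$
As $\sum_ja_j=0$, it follows that $|a(x,\xi_0)-z_0|\le C|x-x_0||z_0|$.

Take a square of side $N^{-1/20}$ in $\overline\Omega$ containing $x_0$. It contains at least $c\omega^2N^{9/5}\ge c\omega N^{6/5}$ disjoint boxes with sides of $l=\lceil N^{1/20}/\omega\rceil$ cells. In each box, multiply $e^{i\xi_0\cdot x/h}$ by a fixed smooth bump rescaled to the middle half of the box. The relative residual of this vector is at most $C(l^{-1}+N^{-1/20}|z_0|+h)$ for $\hat A$. The vectors have disjoint supports, as do their residuals, so the bound holds on their span. Adding $E$ changes it by at most $h$. ∎

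From now on, $E=N^{-\alpha}Z$ with $\alpha>6$, and
$$\tilde A=\hat A+E,\qquad B_\omega=(\omega I-\tilde A)(\omega I+\tilde A)^{-1}.$$
When $\|E\|\le h$, the Cayley transform $B_\omega$ is a contraction. It magnifies the part of $\Sigma$ within distance $O(\omega)$ of the origin.

**Proposition 3.8.** *Fix $t,L_1>0$, and let $v_0$ be a deterministic real unit vector. There are $\omega_{\max},C>0$ and a sequence $\eta_N\to0$ such that the following hold simultaneously, with probability tending to one.*

(a) *We have $\|E\|\le3N^{1-\alpha}$, and $\|p\|_\Sigma\le e^{\eta_NN}\|p(\tilde A)v_0\|$ whenever $\deg p\le tN$.*

(b) *For every $\omega=2^{-j}\in[N^{-3/5},\omega_{\max}]$ and every $q$ of degree at most $\lceil L_1\omega N\rceil$,*
$$\max_{|\zeta|\le1}|q(\zeta)|\le\exp(CN\omega^{33/32})\,\|q(B_\omega)v_0\|.$$

*Proof.* We work on the event $\|E\|\le3N^{1-\alpha}$. Write $q[z,z_0]=(q(z)-q(z_0))/(z-z_0)$.

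(a) Fix a small $\gamma>0$, and take
$$K=\Sigma,\quad K'=U_\gamma,\quad n=\lfloor tN\rfloor,\quad m=\lceil\gamma^{-1/2}\log N\rceil.$$
Let $\deg q\le m$ and $\|q\|_\Sigma=|q(z_0)|=1$, with $z_0\in\partial\Sigma$. Lemma 3.1 and Cauchy's formula give $\|q[\tilde A,z_0]\|\le C_\gamma e^{\gamma m}$. On the subspace of Lemma 3.7 with $\omega=1$, therefore,
$$\|q(\tilde A)v-q(z_0)v\|\le C_\gamma N^{\sqrt\gamma-1/20}\|v\|\le\|v\|/2.$$
Its dimension exceeds $4nm$, so $\tilde A$ is admissible, with $L$ independent of $\gamma$. Since $\Delta\le3\sqrt\gamma$, Lemma 3.6 gives the required inequality with exponent $C\gamma^{1/4}N$. Letting $\gamma$ tend to zero sufficiently slowly proves (a).

(b) Let $K$ be the image of $\Sigma$ under $z\mapsto(\omega-z)/(\omega+z)$, and take
$$K'=\{|\zeta|\le1+1/N\},\quad n=\lceil L_1\omega N\rceil,\quad m=\lceil\omega^{-1/16}\log N\rceil.$$
By Lemma 2.1, $K$ contains the disc with center $\omega/(\omega+2\rho_0)$ and radius $2\rho_0/(\omega+2\rho_0)$. Hence $\Delta\le C\omega^{1/16}$.

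Let $\deg q\le m$ and $\|q\|_K=|q(\zeta_0)|=1$, where $\zeta_0$ is the image of some $z_0\in\partial\Sigma$. The Bernstein–Walsh inequality for this inner disc gives $|q|\le e^{m\omega/\rho_0}\le CN^{1/200}$ on the unit disc, if $\omega_{\max}$ is small. Bernstein's derivative inequality and von Neumann's inequality yield $\|q[B_\omega,\zeta_0]\|\le CmN^{1/200}$. On the subspace of Lemma 3.7,
$$\|(B_\omega-\zeta_0I)v\|\le\frac{2\|(\tilde A-z_0I)v\|}{|\omega+z_0|}\le CN^{-1/20}\|v\|.$$
Since $m\le2N^{3/80}\log N$, the product of these two bounds tends to zero, and the dimension of the subspace exceeds $4nm$. Thus $B_\omega$ is admissible.

The matrix $B_\omega$ is not Gaussian, so we compare distributions. With $S=(\omega I+\hat A)^{-1}$,
$$B_\omega=2\omega S-I-2\omega S\Psi(E)S,\qquad\Psi(E)=E(I+SE)^{-1}.$$
On our event $\|S\|\|E\|\le3N^{2-\alpha}$, and $\Psi$ is injective there. Its derivative is $H\mapsto(I+ES)^{-1}H(I+SE)^{-1}$, acting in dimension $N^4$. Its Jacobian is therefore $\exp(O(N^{6-\alpha}))$. Likewise, in the Frobenius norm,
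$$N^{2\alpha}\big|\|\Psi(E)\|_F^2-\|E\|_F^2\big|=O(N^{6-\alpha}).$$
Since $\alpha>6$, a change of variables gives, for every measurable set $\mathcal H$,
$$\mathbb P\big(\Psi(E)\in\mathcal H,\ \|E\|\le3N^{1-\alpha}\big)\le2\,\mathbb P(E\in\mathcal H).$$

The singular values of $S$ are bounded below. Hence the Gaussian matrix $-2\omega SES$ has the distribution of $N^{-\alpha-1}Z$ plus an independent Gaussian matrix. Condition on the latter and apply Lemma 3.6. The probability that $2\omega S-I-2\omega SES$ is admissible but violates (3.4) is at most $1/N$. For $B_\omega$, on our event, it is therefore at most $2/N$. A union bound over the $O(\log N)$ values of $\omega$ proves (b). ∎

### 3.5. Analysis of the initial phase

Proposition 3.8(a) restricts the speed at which the GMRES polynomial can transport information. On its own it is not enough, because a polynomial of size $e^{o(N)}$ might amplify $E$ until it cancels the transported boundary data. We use part (b) to remove this growth one scale at a time, at a negligible cost in transport time.

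*Proof of Theorem* 2.2(ii). Choose $\kappa t<s<s_1<T$. Lemma 3.5 shows that $b\ne0$. We work on the event of Proposition 3.8 with $v_0=b/\|b\|$ and $L_1=32s$. Write
$$r_n=p(\tilde A)b,\qquad \deg p\le n,\qquad p(\lambda_0h)=1.$$
Since $\|r_n\|\le\|b\|$, part (a) and the Bernstein–Walsh inequality give
$$|p(z)|\le\exp\big(N(tG(z)+\eta_N)\big).\tag{3.7}$$

*Step 1: filters.* The entire function $\psi(z)=\int_0^1e^{-yz}dy$ satisfies
$$|\psi(z)|\le\exp\big(z_--c_1\min(1,|z|^2)\big)$$
for some $c_1>0$. In the closed right half plane this follows from $\log\psi(z)=-z/2+z^2/24+O(z^4)$, from $|\psi(z)|<1$ for $z\ne0$, and from decay at infinity. In the left half plane use $\psi(z)=e^{-z}\psi(-z)$.

For $M\ge1$ put $f_{\omega,M}(z)=\psi(z/\omega)^{\lceil4M/c_1\rceil}$. With $C_1=1+4/c_1$,
$$|f_{\omega,M}(z)|\le\exp\big(C_1Mz_-/\omega-4M\min(1,|z|^2/\omega^2)\big).\tag{3.8}$$
Moreover, $\|f_{\omega,M}(\tilde A)\|\le1$, and $f_{\omega,M}(y)\ge e^{-C_1My/\omega}$ for real $y\ge0$.

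Choose $\eta,\sigma>0$ such that
$$t(\kappa+\eta)+2C_1\sigma\le s,\qquad s(1+\eta)<s_1.$$
Next choose $\omega_*>0$ with $tC_\eta\le\sigma/\omega_*$, and then $\gamma>0$ with $t\gamma\le\sigma\omega_*$. On $U=U_\gamma$, inequality (2.6) gives
$$tG(z)\le t(\kappa+\eta)z_-+\sigma\omega_*\min(1,|z|^2/\omega_*^2).\tag{3.9}$$

Let $\omega_j=2^{-j}$ and $M_j=N\omega_j^{41/40}$. Let $j_1$ be the largest index with $\omega_{j_1}\ge N^{-3/5}$, so that $M_j\ge N^{1/3}$ for $j\le j_1$. Fix a sufficiently large $j_0$, independent of $N$. In particular, we require $\omega_{j_0}\le\omega_{\max}$ and $\sum_{j\ge j_0}\omega_j^{1/40}\le\sigma$. Define
$$F_{j_0}=f_{\omega_*,\sigma\omega_*N}\,p,\qquad F_{j+1}=f_{\omega_j,M_j}F_j\quad(j_0\le j\le j_1).$$
By (3.7)–(3.9), all these functions satisfy, with uniform constants,
$$|F_j(z)|\le\exp\big(N(sz_--c\min(1,|z|^2)+\eta_N)\big)\qquad(z\in U),\tag{3.10}$$
$$F_j(\lambda_0h)\ge c,\qquad\|F_j(\tilde A)b\|\le\|r_n\|\le\|b\|.\tag{3.11}$$

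Put
$$\|F\|_*=\max_{z\in U}|F(z)|e^{-sNz_-}.$$
Then $\|F_j\|_*\ge c$, while the maximized expression is exponentially small on $\partial U$. Apply the maximum principle to $F_j$ on the right of the imaginary axis and to $F_je^{sNz}$ on its left. It follows that $\|F_j\|_*$ is attained on the imaginary axis.

*Step 2: descent through the scales.* We claim that
$$\|F_j\|_*\le e^{M_j}\qquad(j_0\le j\le j_1).\tag{3.12}$$
For $j=j_0$ this follows from (3.10), because $\eta_N\to0$. Assume it for $j$, and write $\omega=\omega_j$, $M=M_j$, and $F=F_{j+1}$. By (3.8),
$$|F(z)|\le\exp\big(M+2sNz_--4M\min(1,|z|^2/\omega^2)\big)\qquad(z\in U).\tag{3.13}$$

Let $\rho=M/(2sN)$, so that $1/N\le\rho<\omega$, and let $\Gamma$ be the boundary of $U\cap\{\operatorname{Re}z\ge-\rho\}$. For large $j_0$, its part $\Gamma_1$ in $|z|<\omega$ is a segment of the line $\operatorname{Re}z=-\rho$. We have $|F|\le e^{2M}$ on $\Gamma_1$ and $|F|\le e^{-2M}$ on the rest of $\Gamma$. The resolvent of $\tilde A$ is $O(N)$ on $\Gamma$.

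For $y\in\Gamma_1$ and $\operatorname{Re}z\ge0$, put $\zeta=(\omega-z)/(\omega+z)$ and $\zeta_y=(\omega-y)/(\omega+y)$. Then
$$\frac1{y-z}=-\frac{1+\zeta}{\omega-y}\sum_{k\ge0}\Big(\frac{\zeta}{\zeta_y}\Big)^k,\qquad|\zeta_y|^2\ge1+\frac\rho\omega.$$
Keep the first $n'=\lceil32s\omega N\rceil$ terms. For $|\zeta|\le1$ the error is at most
$$C\rho^{-1}e^{-n'\rho/(4\omega)}\le CNe^{-4M}.$$
Insert the truncated series into Cauchy's formula on $\Gamma_1$, and discard the integral over $\Gamma\setminus\Gamma_1$. This produces a polynomial $q$ of degree at most $n'$ with
$$\|F(\tilde A)-q(B_\omega)\|\le CNe^{-2M}\le1.$$
In the same way, $|F(z)-q(\zeta)|\le1$ for imaginary $z$ with $|z|\le\omega$.

By (3.11), $\|q(B_\omega)b\|\le2\|b\|$. Proposition 3.8(b) now gives, for these $z$,
$$|F(z)|\le1+2\exp(CN\omega^{33/32})=1+2\exp(CM\omega^{1/160})\le e^{M/3}\le e^{M_{j+1}},$$
provided $j_0$ is large enough. On the rest of the imaginary axis in $U$, (3.13) gives $|F|\le e^{-3M}$. This proves (3.12).

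*Step 3: comparison with the flow.* Let $F=F_{j_1+1}$. By (3.13) and $\|F\|_*\ge c$, there is an imaginary $z_0$ with
$$|F(z_0)|=\|F\|_*,\qquad|z_0|\le2N^{-3/5}.$$
Put $H(z)=(F(z)-F(z_0))/(z-z_0)$. Then
$$F(z_0)(\hat A-z_0I)^{-1}b=(\hat A-z_0I)^{-1}F(\hat A)b-H(\hat A)b.\tag{3.14}$$
Take $O$ and $\phi$ from Lemma 3.5, and restrict (3.14) to the nodes in $O$. That lemma, with $\lambda=\lambda_0-z_0/h$, shows that the left-hand side has norm at least $cN\|F\|_*$.

For the last term, apply Lemma 3.2(a) with $\vartheta=1$ and a small fixed $\beta$. On the boundary of the set in that lemma, $|z-z_0|\ge c$. Using (3.10) and the properties of $\phi$, we find
$$\|1_OH(\hat A)b\|\le C\exp\big(N(-\beta s_1+\beta s(1+\eta)+\eta_N)\big)\|b\|\le e^{-cN}.$$

For the first term on the right, (3.1) gives $\|(\hat A-z_0I)^{-1}\|\le N$. Lemma 3.2(b), (3.11), and $\|b\|\le CN^{1/2}$ give
$$\|F(\hat A)b\|\le\|r_n\|+CN^{7/2-\alpha}\|F\|_*.$$
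Combining the three estimates yields
$$c\|F\|_*\le\|r_n\|+CN^{7/2-\alpha}\|F\|_*+e^{-cN}.$$
The middle term can be absorbed on the left. Since $\|F\|_*\ge c$, we conclude that $\|r_n\|\ge c'\ge c''N^{-1/2}\|b\|$. ∎

## 4. Shear flows and the role of the perturbation

For vertical shear flows the constant $\kappa$ is explicit. These flows include the model problem of [10], and they show that Theorem 2.2(ii) is false for $E=0$.

**Theorem 4.1.** *Let $w=[0,w_2(x_1)]^T$ be smooth, with maximum speed $1$ and $\min_{[0,1]} w_2=\theta>0$. Use bilinear SUPG with $0<\varepsilon\le\theta/2$ and the tuning parameter $\delta=\frac12(1-2\varepsilon/w_2)$. Let $g=1$ on the bottom side and $g=0$ elsewhere.*

(a) *Assumptions* (A1)–(A4) *hold, $\Sigma=\{|z-1|\le1\}$, $\kappa=1$, and $T=1/\theta$. Thus the iteration count in Corollary* 2.3 *is $(1+o(1))N/\theta$ in probability.*

(b) *If $\theta$ is sufficiently small and $\varepsilon\le\theta^4/4$, then for $E=0$,*
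$$\|r_n\|\le C\theta^N\|b\|\qquad\text{for }n=\big\lceil3N\theta^{-1/2}\log(1/\theta)\big\rceil.$$

*Proof.* (a) Assumptions (A1) and (A2) were checked in section 2.1. Assumptions (A3) and (A4) and the value of $T$ follow because the streamlines are vertical. With $y=(1-\cos\xi_1)/3\in[0,2/3]$ and $\zeta=e^{-i\xi_2}$, formula (2.2) becomes
$$a=w_2(1-y)(1-\zeta)+\varepsilon y(4+\zeta+\zeta^{-1}).\tag{4.1}$$
Put $d=\varepsilon/w_2\le1/2$. Then
$$1-a/w_2=(1-(1+d)y)\zeta+(1-4d)y-dy\,\zeta^{-1}.$$
The moduli of the three coefficients sum to $1-y+|1-4d|y\le1$. Thus $|a-w_2|\le w_2$, which implies $|a-1|\le1$. The whole boundary circle is attained for $w_2=1$ and $y=0$. Consequently $G(z)=\max(0,\log|z-1|)$ and $\kappa=1$.

(b) Let $W=\operatorname{diag}(\theta^{2x_2/h})$, whose condition number is at most $\theta^{-2N}$. The limiting symbol of $WAW^{-1}$ is (4.1) with $\zeta$ replaced by $\theta^2\zeta$. Its values lie within distance $\theta^2+4\varepsilon\theta^{-2}\le2\theta^2$ of the interval $J=[\theta/3,1]$. By Lemma 3.1, the resolvent of $WAW^{-1}$ is bounded on the curve at distance $3\theta^2$ from $J$.

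On this curve $G_J\le C\theta$ with an absolute constant, whereas $G_J(0)\ge2\sqrt{\theta/3}$. For small $\theta$, the Chebyshev polynomial $p$ of degree $n$ for $J$, normalized by $p(0)=1$, therefore satisfies $|p|\le2e^{-n\sqrt\theta}$ on the curve. Cauchy's formula gives
$$\|p(A)\|\le C\theta^{-2N}e^{-n\sqrt\theta}\le C\theta^N.\qquad∎$$

The ratio of the iteration counts in (a) and (b) tends to infinity as $\theta\to0$. For the exact matrix, the duration of the initial phase is therefore not bounded below by any universal multiple of $T/(\kappa h)$. The polynomial used in (b) is exponentially large on $\Sigma$, which is the behavior excluded by Proposition 3.8.

For $\theta=1$ we recover the operator of [10]. Its Example 2.1 has $T=1$, and both parts of Theorem 2.2 apply. In its Example 2.2 the data are supported on the right side of the square, above the height $kh$. If $kh$ tends to $y_0<1$, the proof of part (i), which uses only the support of $b$, gives an exponentially small residual after $tN$ steps for every $t>1-y_0$. This agrees with the slow phase of $N-1-k$ steps reported there.

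## 5. Concluding discussion

In the setting considered here, Ernst's conjecture holds in the quantitative form (1.1) for randomly perturbed matrices. The formula separates two effects. The time $T$ depends only on the flow and on the support of the boundary data. The time step $\kappa h$ depends only on the set of local stencils, so that fast flow in one part of the domain can slow the iteration everywhere. For the exact matrix, (1.1) remains an upper bound, but special structure may allow much faster convergence. Theorem 2.2 shows that, under (A4), any such gain is destroyed by random perturbations of arbitrarily high algebraic order.

The results are asymptotic, and we have not estimated how large $N$ must be. Gaussian errors are a model for inexact computation, so no claim about floating point arithmetic is made. Recirculating flows, the lower bound for distributed source terms, and a general formula for the exact unperturbed duration are not covered. The nine-point stencil in two dimensions enters essentially through the corner analysis in Lemma 3.1, which would have to be replaced for wider stencils or higher dimensions.
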